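# Optimal Hardness of Distributional Discrepancy for Experimental Design at Every Assignment Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributional discrepancy minimization (DDM) problem, which asks for a random treatment assignment with prescribed marginals and small covariate imbalance. The Gram-Schmidt walk (GSW) always achieves objective value at most $1$. Rao and Zhang (2025) showed that it is NP-hard to distinguish optimum $0$ from a small positive value, which vanishes as the assignment probabilities approach $0$ or $1$.

We close this gap. For every rational assignment probability $p$, it is NP-hard to distinguish optimum $0$ from optimum within $\epsilon$ of the largest value possible at $p$. That value is $1$ if $p$ has an even denominator, and it is always at least $8/9$. The gap of $0$ versus $1-\epsilon$ persists for $p\le n^{-0.99}$. For the augmented matrices used in experimental design, with parameter $\phi\le 0.9$, we show that the best approximation ratio is $\Theta(1/(\phi p(1-p)))$. Finally, we give an efficient design that is within a factor $1+\epsilon$ of the better of the Bernoulli and GSW designs on every instance.

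## 1 INTRODUCTION

The design of a randomized controlled trial is the probability distribution that decides which units are treated. A good design makes the two groups similar in their observed covariates, and it keeps enough randomness to protect against what the covariates miss. Harshaw et al. (2024) combined these two aims into the *distributional discrepancy minimization (DDM)* problem. Their Gram-Schmidt walk (GSW) design has objective value at most $1$ on every instance.

This bound ignores both the instance and the assignment probabilities. One might hope to do better when perfect balance is possible, or when few units are to be treated. Rao and Zhang (2025) examined both hopes. For probabilities in $\{1-\alpha,\,1-2\alpha(1-\beta),\,1-2\alpha\beta\}$, they proved that it is NP-hard to distinguish optimum $0$ from optimum at least $c\alpha^2(2\beta-1)^2$, where $c>0$ is an unspecified constant. They also gave a multiplicative weights (MWU) design that competes with the Bernoulli design and, up to a constant factor, with the bound $1$.

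These results leave room for large improvements over GSW. They do not exclude an efficient algorithm that attains $1/2$ whenever the optimum is $0$, or one whose error tends to $0$ with $\alpha$. We show that neither exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.1 Our Contributions

First, we prove the optimal hardness gap. Let $\kappa(p)$ be the supremum of the DDM optimum over instances in which every unit has probability $p$. For rational $p$, distinguishing optimum $0$ from optimum at least $\kappa(p)-\epsilon$ is NP-hard. We have $\kappa(p)=1$ for even denominators and $\kappa(p)\ge 8/9$ always. Thus the promise of a perfectly balanced design does not improve the worst-case guarantee of efficient algorithms.

Second, we extend the hardness to the balance-robustness objective. On augmented covariate matrices the optimum is never $0$, so the earlier theorems do not apply to them directly. The perfectly balanced designs in our reduction are also robust: their covariance is at most a constant times that of the Bernoulli design. As a result, GSW has the best possible approximation ratio, up to a universal constant, for all $p$ and all $\phi\le 0.9$.

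Third, we improve the algorithmic guarantee. Rao and Zhang asked whether the MWU design competes with the *actual* value of GSW on each instance, and not only with its upper bound. We obtain such a guarantee, with factor $1+\epsilon$, for a different and simpler design.

### 1.2 Related Work

**Hardness of Distributional Discrepancy.** The closest results are those of Zhang (2022) and Rao and Zhang (2025). Besides the gap above, they give a small constant gap at $p=1/2$. To our knowledge, these are the best previous gaps for DDM. Harshaw et al. (2024) also discuss the intractability of improving covariate balance at $p=1/2$. They use groups of identical units as lower-bound examples, as we do in Proposition 3.3.

**Discrepancy Theory.** The GSW algorithm is due to Bansal et al. (2018). The earlier DDM reductions start from Set Splitting, following Charikar et al. (2011) and Spielman and Zhang (2022); see Bansal and Nikolov (2026, Section 7.1) for an account of this method. Those reductions lose constant factors. We start from Label Cover instead.

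**Two-Prover Games and Continuous Optimization.** Feige and Lovász (1992) and Bellare and Rogaway (1995) encoded two-prover games as quadratic programs over polytopes. Brieden (2002) studied the inapproximability of norm maximization over polytopes. Our Lemma 5.2 belongs to this line of work. Its inequalities are clique constraints in the conflict graph of Feige et al. (1996). Its outputs use the long code of Bellare et al. (1998), in a linear form similar to that of Guruswami et al. (2016). Turning an arbitrary bad instance into a hardness result is in the spirit of Raghavendra (2008). What we add is a way to cancel the imbalance of an arbitrary DDM instance exactly, while keeping the prescribed marginals and a bounded covariance.

**Roadmap.** Sections 2 and 3 give the notation and the problem. Section 4 states our results. Section 5 describes the reduction and Section 6 the algorithm. The remaining proofs are in the Supplementary Materials.

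## 2 NOTATIONS

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-one vector. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|B\|_{1,2}$ is the largest column norm of $B$. The Loewner order is $\preceq$. Denominators refer to fractions in lowest terms.

The *unbiased rounding* of $x\in\mathbb R$ is the random element of $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Its error has absolute value less than $1$ and variance at most $1/4$.

## 3 PROBLEM SETUP

There are $n$ units with assignment probabilities $\mathbf p\in(0,1)^n$. A *design* $\mathcal D$ is a distribution of $z\in\{\pm1\}^n$, and it is *feasible* if $\Pr(z_i=1)=p_i$ for all $i$. We write $\xi=(z+\mathbf 1)/2$ for the treatment indicators. The Bernoulli design assigns units independently and has covariance $D_{\mathbf p}=\mathrm{diag}(4p_i(1-p_i))$.

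Under a feasible design, the mean-squared error of the Horvitz-Thompson estimator is a quadratic form in $\mathrm{Cov}(z)$, evaluated at an unknown vector of weighted potential outcomes. This motivates the following problem.

### 3.1 The Distributional Discrepancy Minimization Problem

**Problem 3.1 (DDM).** An instance is a pair $(B,\mathbf p)$ with $B\in\mathbb R^{m\times n}$ and $\|B\|_{1,2}\le1$. The goal is to sample from a feasible design minimizing
$$f_B(\mathcal D)=\|\mathrm{Cov}_{z\sim\mathcal D}(Bz)\|.$$
We denote the minimum by $C(B,\mathbf p)$.

Given covariates $X\in\mathbb R^{n\times d}$ with rows of norm at most $1$ and a design parameter $\phi\in(0,1)$, an experimenter uses the *augmented matrix*
$$B_\phi=\begin{pmatrix}\sqrt\phi\, I\\ \sqrt{1-\phi}\,X^\top\end{pmatrix}.$$
Its upper block measures robustness and its lower block measures balance.

**Theorem 3.2** (Harshaw et al., 2024; see Rao and Zhang, 2025, Section 3.1). *On every instance, the GSW design is feasible, runs in polynomial time, and satisfies $f_B(\mathcal D_{GSW})\le1$.*

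### 3.2 The Largest Possible Optimum

For $p\in(0,1)$, define
$$\kappa(p)=\sup_B C(B,p\mathbf 1),$$
where $B$ ranges over matrices of all sizes with $\|B\|_{1,2}\le 1$. No hardness gap at probability $p$ can exceed $\kappa(p)$.

**Proposition 3.3.** *If $p$ is irrational or has an even denominator, then $\kappa(p)=1$. If $p$ has an odd denominator $b$, then $8/9\le 1-b^{-2}\le\kappa(p)\le1$.*

*Proof.* Theorem 3.2 gives the upper bound. Let $T$ be a single row of $g$ ones, and let $\pi$ be the fractional part of $gp$. The number of treated units is an integer with mean $gp$, so its variance is at least $\pi(1-\pi)$. Hence
$$C(T,p\mathbf 1)\ge4\pi(1-\pi).\tag{1}$$
If $p$ has denominator $b$, some $g\in[b]$ gives $\pi=\lfloor b/2\rfloor/b$. If $p$ is irrational, $\pi$ can be made arbitrarily close to $1/2$. ∎

## 4 OUR RESULTS

### 4.1 Hardness Results

**Theorem 4.1.** *Fix a rational $p\in(0,1)$ and $\epsilon\in(0,1/2)$. Given $B\in\mathbb Q^{\Theta(n)\times n}$ with $\|B\|_{1,2}\le1$, it is NP-hard to distinguish between*
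$$\text{(1) } C(B,p\mathbf 1)=0\qquad\text{and}\qquad\text{(2) } C(B,p\mathbf 1)\ge\kappa(p)-\epsilon .$$
*For irrational $p$, the same holds with case (1) replaced by $C(B,p\mathbf 1)\le\epsilon$.*

Taking $p=1-\alpha$ with $\alpha$ rational replaces the gap $c\alpha^2(2\beta-1)^2$ of Rao and Zhang by at least $8/9-\epsilon$. At $p=1/2$, $1/4$ or $1/100$, the gap is $1-\epsilon$, which matches Theorem 3.2.

The change for irrational $p$ is necessary, because then $C(B,p\mathbf 1)=0$ if and only if $B\mathbf 1=0$. Indeed, the affine hull of the support of $\xi$ is defined by rational equations and contains $p\mathbf 1$, so it contains $0$ and $\mathbf 1$. If $B\xi$ is constant, this forces $B\mathbf 1=0$. For the converse, treat all units or none.

Theorem 4.1 comes from a reduction that can start from any instance $(T,\mathbf q)$, which we call the *template*. Two units of a template have the same *type* if they have the same column and the same probability.

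**Theorem 4.2.** *For every $\epsilon\in(0,1)$ and $r\in\mathbb N$, there are a constant $\rho=\rho(\epsilon,r)$ and a deterministic reduction with the following properties. It takes a 3-CNF formula and a rational template $(T,\mathbf q)$ with $r$ types. It returns a rational DDM instance $(B,\mathbf p)$ in which every entry of $\mathbf p$ is an entry of $\mathbf q$, and:*

*(a) If the formula is satisfiable, some feasible design has $\mathrm{Cov}(Bz)=0$ and $\mathrm{Cov}(z)\preceq\rho D_{\mathbf p}$.*

*(b) If the formula is unsatisfiable, $C(B,\mathbf p)\ge C(T,\mathbf q)-\epsilon$.*

*(c) In both cases, $f_B(\mathcal D_{Bernoulli})\le f_T(\mathcal D_{Bernoulli})+\epsilon$.*

*The runtime is polynomial in the input length and $\max_j 1/(q_j(1-q_j))$. For a fixed template, $B$ has $\Theta(n)$ rows. A fixed template may also have irrational probabilities. In that case (a) holds with the same $\rho$ and with $\|\mathrm{Cov}(Bz)\|\le\epsilon'$, for any prescribed constant $\epsilon'>0$.*

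The constant $\rho$ does not depend on the probabilities. We record three further consequences.

**Corollary 4.3 (Vanishing probabilities).** *Fix $\epsilon,\gamma\in(0,1)$. It is NP-hard to distinguish $C(B,p\mathbf 1)=0$ from $C(B,p\mathbf 1)\ge1-\epsilon$ on instances with $p\le n^{-1+\gamma}$.*

**Corollary 4.4 (Beating the Bernoulli design).** *Fix a rational $p\in(0,1)$ and $\epsilon\in(0,1)$. For nonzero $B$, it is NP-hard to distinguish $C(B,p\mathbf 1)=0$ from $C(B,p\mathbf 1)\ge(1-\epsilon)f_B(\mathcal D_{Bernoulli})$.*

**Corollary 4.5 (Balance-robustness objective).** *There is a universal constant $c_0>0$ such that the following holds for all $p,\phi\in(0,1)$, with $\nu=4p(1-p)$. The GSW design approximates $C(B_\phi,p\mathbf 1)$ within a factor $1/(\phi\nu)$. Given $X$, it is NP-hard to approximate $C(B_\phi,p\mathbf 1)$ within a factor*
$$\frac{c_0(1-\phi)}{\phi\nu},$$
*whenever this factor is at least $1$.*

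These results also limit randomized algorithms that only output a sample from a feasible design. We have $\|B(z-\mathbb Ez)\|\le2n$. By Chebyshev's inequality in the Frobenius norm, $O(n^4)$ samples therefore estimate $f_B(\mathcal D)$ to any constant accuracy. A polynomial-time sampler that beat one of the thresholds above by a constant margin would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.2 An Efficient Design

The MWU design guarantees $(1+\epsilon)^2\min\{f_B(\mathcal D_{Bernoulli}),1+1/\epsilon\}$. The value $f_B(\mathcal D_{Bernoulli})=\|BD_{\mathbf p}B^\top\|$ is computable. Using the Bernoulli design when this value is at most $1$, and GSW otherwise, already gives
$$\min\{f_B(\mathcal D_{Bernoulli}),1\}.$$
By Corollary 4.4, this bound cannot be improved by any constant factor at any rational $p$, even on instances with optimum $0$. We can, however, replace the $1$ by the true value of GSW.

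**Theorem 4.6.** *For every instance $(B,\mathbf p)$ and $\epsilon\in(0,1)$, Algorithm 1 samples from a feasible design $\mathcal D$ with*
$$f_B(\mathcal D)\le(1+\epsilon)\min\{f_B(\mathcal D_{Bernoulli}),\,f_B(\mathcal D_{GSW})\}.$$
*Its runtime is polynomial in $m,n,\epsilon^{-1}$, uniformly in $\mathbf p$.*

In Theorem 4.6 we count real arithmetic operations and allow eigenvalue computations, which the MWU design also uses.

## 5 OUR REDUCTION

The hard instance consists of many copies of the template, together with auxiliary units whose columns are short. Groups of auxiliary units store real variables. A linear function of these variables is subtracted from the imbalance of each copy, and further rows penalize violations of a linear system.

If the formula is satisfiable, the system has a random solution that cancels every imbalance. Otherwise, the variables have almost no effect on some copy, which remains as unbalanced as the template. The only property of the auxiliary units used in that case is that a group cannot contain a negative number of treated units. This is why the gap survives as $p\to0$.

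### 5.1 A Linear System from Label Cover

A Label Cover instance is a bipartite graph $(V,E)$ with a relation $R_e\subseteq[K]^2$ for each edge. A labeling $\ell:V\to[K]$ satisfies $e=(u,v)$ if $(\ell(u),\ell(v))\in R_e$.

**Theorem 5.1** (Arora and Safra, 1998; Arora et al., 1998; Raz, 1998; bounded degree as in Feige, 1998). *For every $\delta>0$ there are integers $K,D$ such that the following is NP-hard. Given an instance with $K$ labels and all degrees between $1$ and $D$, decide whether some labeling satisfies every edge or every labeling satisfies at most $\delta|E|$ edges.*

**Lemma 5.2.** *For every $\eta\in(0,1)$ there is an integer $L$ with the following property. From a 3-CNF formula one can compute, in polynomial time, rational matrices $A,H$ with a common column set $J$, and integers $(\omega_i)_{i\in J}$. Writing $O$ for the row set of $H$, they satisfy:*

*(i) $\|A\|,\|H\|\le L$, and $A$ has at most $L|O|$ rows and at most $L|O|$ columns.*

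*(ii) If the formula is satisfiable, then for each $\pi\in[0,1)$ there is a random $y\in[-1,1]^J$ with mean $0$ such that always*
$$Ay=0,\qquad y_i+\omega_i\pi\in\mathbb Z\ \ (i\in J),\qquad (Hy)_o+\pi\in\{0,1\}\ \ (o\in O).$$
*The coordinates of $(y,Hy)$ can be partitioned into mutually independent blocks of size at most $L$.*

*(iii) If the formula is unsatisfiable, then every $y\in[-4,\infty)^J$ satisfies*
$$\|Hy\|^2\le\eta|O|+L\|Ay\|^2.$$

### 5.2 Storing a Real Number in Treatment Counts

For a set $G$ of units, let $\Delta(G)=\sum_{i\in G}(\xi_i-p_i)$. Fix integers $M\ge2$ and $N\ge1$. A *register* with probability $p\le1/2$ consists of disjoint groups $F_1,\dots,F_N$ of units with probability $p$, whose sizes are
$$|F_l|=\lceil M/p\rceil+d_l,\qquad d_l\in\{0,\dots,M-1\}.$$
Thus $M\le|F_l|p\le2M$. The *value* of the register is
$$Y=\sum_{l=1}^N M^{-l}\Delta(F_l).$$

To *write* a number $y\in[-1,1]$, set $\theta_0=-y$. For $l=1,\dots,N$, let the number of treated units in $F_l$ be the unbiased rounding of $|F_l|p-M\theta_{l-1}$, using fresh randomness, and let $\theta_l$ be the rounding error. The number being rounded lies in $[0,2|F_l|p]\subseteq[0,|F_l|]$, so this is a valid count. By definition,
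$$\Delta(F_l)=\theta_l-M\theta_{l-1}.\tag{2}$$

**Lemma 5.3.** *(i) Every assignment has $Y\ge-4$. Under the Bernoulli design, $\mathrm{Var}(Y)\le4/M$.*

*(ii) After writing $y$, we have $Y=y+M^{-N}\theta_N$.*

*(iii) Suppose $p$ has denominator $b\le M^N$, and let $w\in\mathbb Z$. One can efficiently choose $d_1,\dots,d_N$ so that writing any $y\in[-1,1]$ with $y+wp\in\mathbb Z$ gives $Y=y$.*

### 5.3 The Instance

Suppose type $j\in[r]$ of the template has $g_j$ units, column $t_j$ and probability $q_j$. We may assume $q_j\le1/2$. Otherwise, replace $(t_j,q_j)$ by $(-t_j,1-q_j)$, and afterwards make the same replacement for every constructed unit of type $j$. This exchanges the names of treatment and control for those units and preserves all claims.

Set $\eta=\epsilon^2/(32r^2)$ and apply Lemma 5.2. Define
$$\Lambda=\lceil L/\sqrt\eta\,\rceil,\qquad\Gamma=r(1+\Lambda^2)L^2,\qquad M=\lceil16\Gamma/\epsilon\rceil,\qquad\rho=2+2(L+1)M.$$
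These numbers depend only on $\epsilon$ and $r$. Let $N=\lceil\log_2b\rceil$, where $b$ is the largest denominator in $\mathbf q$.

For each $j\in[r]$, create the following units, all with probability $q_j$:

- for each $o\in O$, a group $G_{j,o}$ of $g_j$ units;
- for each $i\in J$, a register with value $Y^{(j)}_i$, chosen by Lemma 5.3(iii) with $w=\omega_ig_j$.

For a fixed template with irrational probabilities, instead take all $d_l=0$ and a constant $N$ with $\Gamma M^{-2N}\le\epsilon'$.

All the quantities $\Delta(G_{j,o})$ and $Y^{(j)}_i$ are linear forms in $\xi-\mathbf p$. We define $B$ by letting $B(\xi-\mathbf p)$ consist of the blocks
$$\sum_{j=1}^r t_j\Big(\Delta(G_{j,o})-(HY^{(j)})_o\Big)\qquad(o\in O),\tag{3}$$
$$\Lambda\, AY^{(j)}\qquad(j\in[r]).\tag{4}$$

## 6 OUR ALGORITHM

We estimate the value of GSW and then use the better of the two designs. Plain sampling may fail, since for extreme probabilities the covariance can be determined by very rare assignments. We therefore use importance sampling, implemented by the classical Doob transform.

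GSW starts at $z_0=2\mathbf p-\mathbf 1$ and reaches a vertex of $[-1,1]^n$ in at most $n$ steps. At a point $x$, it chooses a direction and then moves to one of two points $x^\pm$ in the cube. The probabilities $s^\pm$ of these moves satisfy $s^+x^++s^-x^-=x$.

Assume $B\ne0$, let $B_1,\dots,B_n$ be its columns, and define
$$\Phi(x)=\sum_{i=1}^n\|B_i\|^2\big(1-2x_iz_{0,i}+z_{0,i}^2\big).$$
This function is affine and positive on the cube. The *tilted walk* chooses directions as GSW does, but moves to $x^\pm$ with probability $s^\pm\Phi(x^\pm)/\Phi(x)$. These two probabilities sum to $1$ because $\Phi$ is affine.

> **Algorithm 1** SELECT$(B,\mathbf p,\epsilon)$
>
> 1. Run the tilted walk $R=\lceil2n^3/\epsilon^2\rceil$ times independently.
> 2. Let $\widehat\Sigma$ be the average, over the endpoints $z$, of
> $$Z=\frac{\Phi(z_0)}{\Phi(z)}\,B(z-z_0)(z-z_0)^\top B^\top.$$
> 3. If $\|\widehat\Sigma\|\le\|BD_{\mathbf p}B^\top\|$, return a fresh sample of the original GSW. Otherwise, return a Bernoulli sample.

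## 7 CONCLUDING REMARKS

For every rational $p$, the NP-hard gap for DDM comes arbitrarily close to the largest optimum that can occur at $p$. A design with a better guarantee must therefore use more about the covariates than the existence of a balanced and robust design.

Two questions remain. First, for an odd denominator $b$, we identify the threshold as $\kappa(p)$ but only locate it in $[1-b^{-2},1]$. Evaluating it is now a purely extremal problem. Second, our constant $c_0$ is very small, so Corollary 4.5 gives no hardness at moderate parameters such as $\phi=p=1/2$.

# Supplementary Materials

## A Missing Proofs in Section 5

### A.1 Proof of Lemma 5.2

Let $\delta=\eta/64$ and $k=\lceil8/\sqrt\eta\,\rceil$. Convert the formula into a Label Cover instance by Theorem 5.1. The variables and rows are as follows.

**Edge variables.** Each edge $e$ has a variable $y_{e,\lambda,s}$ for every $\lambda\in R_e$ and $s\in[k]$, and two more variables $y_e^+,y_e^-$. The matrix $A$ has the row $y_e^++y_e^-$.

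**Tests.** For a vertex $v$ and a label $c$, let $P_{v,c}$ be the set of pairs $(e,\lambda)$ such that $e$ is incident to $v$ and $\lambda\in R_e$ gives $v$ the label $c$. A *test* $\tau$ at $(v,s)\in V\times[k]$ chooses, for every $c$ with $P_{v,c}\ne\emptyset$, a pair $(e_c,\lambda_c)\in P_{v,c}$ and a sign $\sigma_c\in\{\pm1\}$. For every test there are a new variable $y_\tau$ and a row
$$(Ay)_\tau=y_\tau-\sum_c\sigma_c\,y_{e_c,\lambda_c,s}.$$
There are at most $(2DK)^K$ tests at each $(v,s)$.

**Outputs.** Let $O$ be the set of pairs $(e,h)$ with $e\in E$ and $h:[K]^2\to[k]$, so that $|O|=k^{K^2}|E|$. With $\bar y_{e,\lambda}=\frac1k\sum_sy_{e,\lambda,s}$, define
$$(Hy)_{e,h}=\frac{y_e^+}{k}+\sum_{\lambda\in R_e}\big(y_{e,\lambda,h(\lambda)}-\bar y_{e,\lambda}\big).\tag{5}$$

Set $\omega_i=\pm k$ for the variables $y_e^\pm$, and $\omega_i=0$ for all others. We take $L$ sufficiently large in terms of $k,K,D$.

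*Proof of (i).* The entries of $A$ and $H$ lie in $[-1,1]$. Each row and each column has a number of nonzero entries bounded in terms of $k,K,D$, which bounds the operator norms. The numbers of variables and rows are $O(|E|)$. ∎

*Proof of (ii).* Fix a labeling $\ell$ satisfying every edge, and let $\lambda_e^*\in R_e$ be its restriction to $e$. Independently for each edge, let $S_e$ be the unbiased rounding of $k\pi$, and let $\zeta_e\in\{0,1\}^k$ be uniform among vectors with $S_e$ ones. Set
$$y_{e,\lambda,s}=\begin{cases}\zeta_{e,s}-\zeta_{e,1}&\text{if }\lambda=\lambda^*_e,\\0&\text{otherwise,}\end{cases}\qquad y_e^\pm=\pm(S_e-k\pi).$$
Define each $y_\tau$ by $(Ay)_\tau=0$. Then $Ay=0$ and $\mathbb Ey=0$.

In a test at $(v,s)$, only the term $c=\ell(v)$ can be nonzero. Hence $y_\tau\in\{0,\pm1\}$, and $y_\tau$ is a function of $\zeta_e$ for one fixed edge $e$ incident to $v$. It follows that $y\in[-1,1]^J$ and that $y_i+\omega_i\pi\in\mathbb Z$ for all $i$. By (5),
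$$(Hy)_{e,h}=\Big(\frac{S_e}k-\pi\Big)+\Big(\zeta_{e,h(\lambda_e^*)}-\frac{S_e}k\Big)=\zeta_{e,h(\lambda_e^*)}-\pi .$$

Group the coordinates of $(y,Hy)$ by the edge whose $\zeta_e$ determines them. These blocks are independent. The block of $e$ contains only variables and outputs of $e$ and tests at its endpoints, so it has size at most $L$. ∎

*Proof of (iii).* Let $y\in[-4,\infty)^J$ and fix $s\in[k]$. Define
$$x_v(c)=\max_{(e,\lambda)\in P_{v,c}}|y_{e,\lambda,s}|,$$
where an empty maximum is $0$. Consider a test $\tau$ at $(v,s)$ that chooses a maximizing pair for each $c$, with a sign that makes its term equal to $-x_v(c)$. Put $\psi_{v,s}=|(Ay)_\tau|$. Since $y_\tau\ge-4$,
$$\sum_cx_v(c)=(Ay)_\tau-y_\tau\le4+\psi_{v,s}.$$

Let $x'_v(c)=\max\{x_v(c)-\psi_{v,s},0\}$. Either all these numbers vanish, or at least one term of the sum has decreased by $\psi_{v,s}$. In both cases $\sum_cx_v'(c)\le4$.

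We can therefore label the vertices independently, giving $v$ the label $c$ with probability at least $x_v'(c)/4$. No labeling satisfies more than $\delta|E|$ edges, so
$$\sum_{e=(u,v)}\ \sum_{(c,c')\in R_e}x'_u(c)\,x'_v(c')\le16\delta|E|.$$

For $e=(u,v)$ and $\lambda=(c,c')\in R_e$, we have
$$|y_{e,\lambda,s}|\le\min\{x_u'(c),x_v'(c')\}+\max\{\psi_{u,s},\psi_{v,s}\},$$
and hence $y_{e,\lambda,s}^2\le2x_u'(c)x_v'(c')+2\psi_{u,s}^2+2\psi_{v,s}^2$. Summing gives
$$\sum_{e,\lambda}y_{e,\lambda,s}^2\le32\delta|E|+2K^2D\sum_v\psi_{v,s}^2.\tag{6}$$

Next, $y_e^\pm\ge-4$ implies $|y_e^+|\le4+|y_e^++y_e^-|$, so
$$(y_e^+)^2\le32+2(y_e^++y_e^-)^2.\tag{7}$$

For a uniformly random $h$, the terms of the sum in (5) are independent and have mean zero. The term $\lambda$ has variance at most $\frac1k\sum_sy_{e,\lambda,s}^2$. Therefore
$$\frac{\|Hy\|^2}{k^{K^2}}\le\frac1{k^2}\sum_e(y_e^+)^2+\frac1k\sum_s\sum_{e,\lambda}y_{e,\lambda,s}^2\le\Big(\frac{32}{k^2}+32\delta\Big)|E|+2K^2D\|Ay\|^2.$$
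The last step uses (6) and (7), whose error terms come from distinct rows of $A$. Since $32/k^2+32\delta\le\eta$, the claim holds when $L\ge2K^2Dk^{K^2}$. ∎

### A.2 Proof of Lemma 5.3

(i) Counts are nonnegative, so $\Delta(F_l)\ge-2M$ and $Y\ge-2M/(M-1)\ge-4$. Under the Bernoulli design, $\mathrm{Var}(Y)\le2M\sum_{l\ge1}M^{-2l}\le4/M$.

(ii) By (2), the sum defining $Y$ telescopes to $M^{-N}\theta_N-\theta_0$.

(iii) The number $\sum_lM^{N-l}d_l$ ranges over $0,\dots,M^N-1$. A base-$M$ expansion thus gives digits with
$$\sum_lM^{N-l}|F_l|\equiv M^Nw\pmod b.$$
Counts are integers and $y\equiv-wp\pmod1$, so
$$\theta_N=M^N(Y-y)\equiv p\Big(M^Nw-\sum_lM^{N-l}|F_l|\Big)\equiv0\pmod 1.$$
Since $|\theta_N|<1$, we get $\theta_N=0$. ∎

## B Missing NP-hardness Proofs

### B.1 Proof of Theorem 4.2

We use the instance of Section 5.3. Note that $\mathrm{Cov}(Bz)=4\,\mathrm{Cov}(B\xi)$, and that the blocks (3) and (4) have mean zero under every feasible design.

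Let $Q$ be the linear map that sends the register values $(Y^{(1)},\dots,Y^{(r)})$ to their contribution to (3) and (4). Since $\|t_j\|\le1$,
$$\|Q\|^2\le r\big(\|H\|^2+\Lambda^2\|A\|^2\big)\le\Gamma.$$
A unit in $G_{j,o}$ has column norm $\|t_j\|\le1$. A register unit has column norm at most $\sqrt\Gamma/M\le1$. So $(B,\mathbf p)$ is a DDM instance.

The number of units of type $j$ lies between $|O|g_j$ and
$$|O|\,(g_j+2LMN/q_j).\tag{8}$$
If $T$ has $m_0$ rows, then $B$ has between $m_0|O|$ and $(m_0+rL)|O|$ rows. Its entries have polynomial bit length. The claims on runtime and dimensions follow.

Under the Bernoulli design, all groups are independent. The groups $G_{j,o}$ contribute to $\mathrm{Cov}(Bz)$ a block-diagonal matrix of norm $f_T(\mathcal D_{Bernoulli})$. By Lemma 5.3(i), the registers contribute a matrix of norm at most $4\Gamma\cdot4/M\le\epsilon$. This proves (c).

#### B.1.1 Satisfiable Formulas

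Let $\pi_j$ be the fractional part of $g_jq_j$. Define a design in four steps.

1. Independently for each $j$, draw $y^{(j)}$ from Lemma 5.2(ii) with $\pi=\pi_j$.
2. Give $G_{j,o}$ the count $g_jq_j+(Hy^{(j)})_o$. This equals $\lfloor g_jq_j\rfloor$ or $\lfloor g_jq_j\rfloor+1$, so it is valid.
3. Write each $y_i^{(j)}$ into its register, using separate randomness for each register.
4. Given all the counts, treat a uniformly random subset of the required size in each group, independently across groups.

By $\mathbb Ey^{(j)}=0$ and (2), every group $G$ has $\mathbb E\Delta(G)=0$. By symmetry within groups, the design is feasible.

**Balance.** We have $y_i^{(j)}+\omega_ig_jq_j\in\mathbb Z$, so Lemma 5.3(iii) gives $Y^{(j)}=y^{(j)}$. Thus (3) and (4) vanish identically, and $\mathrm{Cov}(Bz)=0$.

Each rounding error $\theta_l$ with $l\ge1$ has mean zero given everything drawn before it. So these errors, over all registers, are uncorrelated with one another and with the $y^{(j)}$. Each has variance at most $1/4$.

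In the irrational case, Lemma 5.3(ii) shows that $B(\xi-\mathbf p)$ equals $M^{-N}Q$ applied to the vector of last errors $\theta_N$. Hence $\|\mathrm{Cov}(Bz)\|\le\Gamma M^{-2N}\le\epsilon'$.

**Robustness.** Fix $x\in\mathbb R^n$. For a group $G$, let $p_G$ be its probability and $c_G$ the average of $x$ over $G$. Put $W=\sum_ip_ix_i^2$. By the Cauchy-Schwarz inequality,
$$\sum_G|G|\,p_G\,c_G^2\le W.\tag{9}$$
We bound $\mathrm{Var}\langle x,\xi\rangle$ by conditioning on the counts.

A group of size $g\ge2$ with count $S$ has conditional variance
$$\frac{S(g-S)}{g(g-1)}\sum_{i\in G}(x_i-c_G)^2\le\frac Sg\sum_{i\in G}x_i^2,$$
and a group of size $1$ has conditional variance $0$. So the expected conditional variance is at most $W$.

Up to an additive constant, the conditional mean is $\sum_Gc_G\Delta(G)$. By (2), a register holding $y$ contributes
$$Mc_{F_1}y+\sum_{l=1}^N(c_{F_l}-Mc_{F_{l+1}})\theta_l,\qquad\text{where }c_{F_{N+1}}=0.$$
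The sum over $l$ has variance at most
$$\tfrac14(1+M)^2\sum_lc_{F_l}^2\le M^2\sum_lc_{F_l}^2\le M\sum_l|F_l|\,p_{F_l}\,c_{F_l}^2.$$
By (9), all rounding errors together contribute at most $MW$.

What remains is $\sum_Gc_GU_G$. Here $U_G=My_i^{(j)}$ if $G$ is the first group of register $(j,i)$, $U_G=(Hy^{(j)})_o$ if $G=G_{j,o}$, and $U_G=0$ otherwise. In the first case $\mathrm{Var}(U_G)\le M^2\le M|G|p_G$. In the second, $\mathrm{Var}(U_G)=\pi_j(1-\pi_j)\le|G|p_G$.

These variables split into independent blocks of size at most $L$. The Cauchy-Schwarz inequality within each block gives
$$\mathrm{Var}\Big(\sum_Gc_GU_G\Big)\le L\sum_Gc_G^2\,\mathrm{Var}(U_G)\le LMW.$$

Altogether, $\mathrm{Var}\langle x,z\rangle\le4(1+M+LM)W=2\rho W$. Since all $p_i\le1/2$, we have $2W\le x^\top D_{\mathbf p}x$. This proves (a).

#### B.1.2 Unsatisfiable Formulas

Let $\mathcal D$ be any feasible design, and write $f=f_B(\mathcal D)$ and $C_T=C(T,\mathbf q)$. Theorem 3.2 gives $C_T\le1$, so we may assume $f\le1$.

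Every coordinate of (4) then has second moment at most $1$. Hence $\mathbb E\|AY^{(j)}\|^2\le L|O|/\Lambda^2$. By Lemma 5.3(i), Lemma 5.2(iii) applies to every realization of $Y^{(j)}$, and so
$$\mathbb E\|HY^{(j)}\|^2\le(\eta+L^2/\Lambda^2)|O|\le2\eta|O|.$$
Sum over $j$ and average over $O$. Some $o\in O$ satisfies $\sum_j\mathbb E(HY^{(j)})_o^2\le2r\eta$. For this $o$, define
$$U=2\sum_jt_j\Delta(G_{j,o}),\qquad U'=2\sum_jt_j(HY^{(j)})_o.$$
By the Cauchy-Schwarz inequality, $\mathbb E\|U'\|^2\le8r^2\eta=\epsilon^2/4$.

The restriction of $\mathcal D$ to $\bigcup_jG_{j,o}$ is a feasible design for the template, and $U$ is the centered value of $Tz$ under it. So some unit vector $x$ has $\mathbb E\langle x,U\rangle^2\ge C_T$. On the other hand, $U-U'$ is a block of $B(z-\mathbb Ez)$, so $\mathbb E\langle x,U-U'\rangle^2\le f$.

The triangle inequality in $L^2$ gives $\sqrt{C_T}\le\sqrt f+\epsilon/2$. Therefore
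$$C_T-f=(\sqrt{C_T}-\sqrt f)(\sqrt{C_T}+\sqrt f)\le\epsilon.$$
This proves (b) and completes the proof of Theorem 4.2. ∎

### B.2 Proofs of Theorem 4.1 and the Corollaries

*Proof of Theorem 4.1.* In fixed dimensions, $f_T(\mathcal D)$ is continuous in $T$ uniformly over $\mathcal D$, so $C(T,p\mathbf 1)$ is continuous in $T$. Hence some rational $T$ with $\|T\|_{1,2}\le1$ has $C(T,p\mathbf 1)\ge\kappa(p)-\epsilon/2$. Fix this template and apply Theorem 4.2 with error $\epsilon/2$. If $p$ is irrational, take $\epsilon'=\epsilon$. ∎

*Proof of Corollary 4.3.* Apply Theorem 4.2 with $r=1$. The set $O$ does not depend on the template, so we may set $b=2|O|^{\lceil2/\gamma\rceil}$ and $p=1/b$. Let $T$ be a row of $b/2$ ones. By (1), $C(T,p\mathbf 1)\ge1$, and the reduction runs in polynomial time.

By (8), $pn=O(|O|\log|O|)$, whereas $n^\gamma\ge(b/2)^\gamma\ge|O|^2$. Thus $pn\le n^\gamma$ once $|O|$ exceeds a constant. We can ensure this by taking disjoint copies of the Label Cover instance. ∎

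*Proof of Corollary 4.4.* Let $\nu=4p(1-p)$. Use the one-unit template $T=(1)$, whose only feasible design has value $\nu$, with error $\epsilon\nu/2$. In the satisfiable case the optimum is $0$. In the unsatisfiable case, parts (b) and (c) give
$$C(B,p\mathbf 1)\ge(1-\epsilon/2)\nu\ge(1-\epsilon)(1+\epsilon/2)\nu\ge(1-\epsilon)f_B(\mathcal D_{Bernoulli}).\qquad∎$$

*Proof of Corollary 4.5.* Under every feasible design, $\mathrm{Cov}(B_\phi z)$ has a diagonal entry equal to $\phi\nu$. Together with Theorem 3.2, this gives the ratio for GSW.

For the hardness, use (1) to choose a row of ones $T$ with $C(T,p\mathbf 1)\ge8/9$. Apply Theorem 4.2 with $r=1$, $\epsilon=1/3$ and $\epsilon'=\phi\nu$, and let $X^\top$ be the resulting matrix. The constant $\rho_0=\rho(1/3,1)$ is universal. For every design,
$$(1-\phi)\|\mathrm{Cov}(X^\top z)\|\le\|\mathrm{Cov}(B_\phi z)\|\le\phi\|\mathrm{Cov}(z)\|+(1-\phi)\|\mathrm{Cov}(X^\top z)\|.$$
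So $C(B_\phi,p\mathbf 1)$ is at most $(\rho_0+1)\phi\nu$ in the satisfiable case and at least $(1-\phi)/2$ otherwise. Take $c_0=1/(2\rho_0+3)$. ∎

## C Proof of Theorem 4.6

The case $B=0$ is trivial. Otherwise, let $\Sigma$ be the covariance of $Bz$ under GSW, and write $f_1=\|BD_{\mathbf p}B^\top\|$ and $f_2=\|\Sigma\|$. Both matrices have rank at most $n$.

**The estimate.** Along each path, the factors $\Phi(x^\pm)/\Phi(x)$ telescope. So the tilted walk ends at $z$ with probability $\Pr_{GSW}(z)\Phi(z)/\Phi(z_0)$, and therefore $\mathbb EZ=\Sigma$.

For a sign vector $z$, we have $\Phi(z)=\sum_i\|B_i\|^2(z_i-z_{0,i})^2$. The Cauchy-Schwarz inequality gives $\|B(z-z_0)\|^2\le n\Phi(z)$. Also, $\Phi(z_0)=\mathrm{tr}(BD_{\mathbf p}B^\top)\le nf_1$. Since $Z$ is positive semidefinite of rank at most one,
$$\|Z\|_F=\mathrm{tr}\,Z\le n^2f_1,\qquad\text{so}\qquad\mathbb E\|Z\|_F^2\le n^2f_1\,\mathrm{tr}\,\Sigma\le n^3f_1f_2.$$
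By independence of the $R$ runs,
$$\mathbb E\big(\|\widehat\Sigma\|-f_2\big)^2\le\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le\frac{n^3f_1f_2}R.\tag{10}$$

**The output.** The final sample is fresh, so $\mathcal D$ is a mixture of the two designs. They have the same mean, so $\mathcal D$ is feasible and its covariance is the same mixture of their covariances.

Let $\mu=\min\{f_1,f_2\}$ and $d=|f_1-f_2|$. If $d\le\epsilon\mu$, then $f_B(\mathcal D)\le\mu+d\le(1+\epsilon)\mu$.

Suppose instead that $d>\epsilon\mu$. The algorithm selects the worse design only if $\big|\|\widehat\Sigma\|-f_2\big|\ge d$. By (10), Markov's inequality and $f_1f_2=\mu(\mu+d)$,
$$f_B(\mathcal D)\le\mu+d\cdot\frac{n^3\mu(\mu+d)}{Rd^2}\le\mu+\frac{n^3\mu}{R}\Big(1+\frac1\epsilon\Big)\le(1+\epsilon)\mu.$$

The algorithm runs at most $R+1$ walks of at most $n$ steps each and computes two operator norms, so its runtime is polynomial. ∎
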